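# Optimal Dynamic Pricing of Inventories with Strategic Customers: When Myopic Buying Is the Worst Case

Claude

*Autonomous unpublished manuscript*

The optimal policy of Gallego and van Ryzin (1994) for selling a fixed stock by a deadline assumes that customers buy on arrival or never. Its price falls between sales, so it invites customers to wait. We ask what the unchanged policy earns when the firm commits to it and risk-neutral customers time their purchases in equilibrium. Customers may differ in their deadlines, waiting costs and information, provided that a higher valuation never makes waiting easier.

Suppose the inverse hazard rate of valuations is nonincreasing and convex, as it is for exponential, linear, logit and probit demand. We prove that, for every stock, horizon and equilibrium, the policy earns at least the optimal revenue from myopic customers plus everything that customers gain by waiting. Myopic buying is therefore the worst case, and the policy is exactly max-min optimal when patience is unknown. Neither shape condition can be dropped. For other regular demand functions that satisfy smoothness bounds, revenue falls short of the deterministic bound by at most a logarithmic term. Finally, we extend the exact guarantee to networks, to goods that lose value, to demand that becomes less elastic over time, and to substitution under exponential demand.

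*(Dynamic Pricing; Strategic Customers; Yield Management; Intensity Control; Equilibrium; Robust Policies; Finite Horizon)*

## 1. Introduction and Motivation

A firm has $n$ items and $t$ units of time in which to sell them to a Poisson stream of customers. Gallego and van Ryzin (1994) characterize its optimal policy, which we call the *myopic-optimal* (MO) policy. The price jumps up at each sale and drifts down until the next one. We write $J^*(n,t)$ for the expected revenue.

Their model assumes that nobody exploits this pattern. Yet a traveler who finds a fare close to her valuation has little to lose by looking again tomorrow. Gallego and van Ryzin acknowledge the restriction in their §2.1 and leave the resulting game aside. They suggest that the stability of near-optimal prices makes the assumption tolerable. Later work has mostly treated waiting as a threat, to be met by redesigning the selling mechanism or by choosing prices that nobody wants to wait for.

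We leave the policy as it is and let customers wait. The resulting game looks intractable. A hidden pool of waiting customers builds up, and each member must forecast the others. Nevertheless, its revenue can be bounded without finding an equilibrium.

Let $R$ be the expected revenue in any equilibrium. Let $G\ge0$ be the customers' total expected gain over acting at once on the prices they meet on arrival. Our main result is

$$R\ \ge\ J^*(n,t)+G.$$

It requires a nonincreasing, convex inverse hazard rate, and it requires that a higher valuation not make waiting easier. There is no error term and no large-market limit. For exponential demand, with waiting costs that do not depend on the valuation, it holds with equality: each dollar that customers gain by timing their purchases adds a dollar to the firm's revenue.

The intuition is as follows. The MO price falls only because the opportunity cost of an item has fallen. With log-concave demand, a customer who obtains a lower price does not pay a lower margin over that cost. The firm's risk is instead that she buys at a thinner margin after a price increase, or fails to buy. But if the gamble attracts her, it also attracts customers with slightly lower valuations, who would otherwise have left. Their purchases cover the loss.

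Under these conditions the firm need not estimate patience to protect its revenue. It also gains nothing by switching to a policy that removes the incentive to wait, because such a policy earns at most $J^*(n,t)$.

### 1.1. Literature Review

The myopic problem goes back to Kincaid and Darling (1963). Gallego and van Ryzin (1994, 1997) give a deterministic upper bound and show that fixed prices come within a square-root term of it. Jasin (2014) reduces the gap to a logarithm, and Wang and Wang (2022) show that this order cannot be improved.

Besanko and Winston (1990) and Aviv and Pazgal (2008) find substantial losses from ignoring strategic behavior. The first study price skimming in a fixed population, and the second a season with a single markdown. Su (2007) shows that the relation between patience and valuation determines the shape of the best price path. In airline data, Li et al. (2014) find that strategic customers do not always reduce revenue.

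A second line of work designs optimal mechanisms. In Gallien (2006) the horizon is infinite and optimal prices rise, so waiting is pointless. Board and Skrzypacz (2016) and Gershkov et al. (2018) show that a seller can benefit from forward-looking buyers when the mechanism is designed for their time preferences. Our firm neither knows those preferences nor responds to them.

The closest work seeks guarantees that hold for unknown patience. Chen and Farias (2018) give a pricing policy that earns at least 29% of the revenue of the optimal mechanism. Chen et al. (2019) show that a fixed price loses only a square-root term. Chen and Jasin (2024) obtain a polylogarithmic loss with monotone prices. All three policies induce buying on arrival and so earn at most $J^*(n,t)$. Under the hypothesis of Theorem 1, the MO policy does at least as well as each of them on every instance. We know of no earlier guarantee for the finite-horizon MO policy in equilibrium.

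Our proofs borrow several ideas. The formula for information rents is that of Myerson (1981), which Bulow and Klemperer (2012) apply to consumer surplus under rationing. Bounding all equilibria through one simple deviation is the smoothness method (Syrgkanis and Tardos 2013), extended to auction revenue by Hartline et al. (2014). Splitting welfare into payments and utilities is standard for posted prices (Dütting et al. 2020). Those methods give constant-factor guarantees. Here the optimality equation of the myopic problem makes the comparison exact. The truncation in §4 is modeled on the entropies of Kružkov (1970).

### 1.2. Overview and Outline

In §2 we formulate the game, prove two lemmas, and settle the exponential case. In §3 we prove the main theorem, compare the MO policy with the best mechanism, and show that the shape conditions are needed. In §4 we obtain a logarithmic bound without them. Extensions are in §5 and conclusions in §6.

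## 2. Assumptions, Formulation and Preliminary Results

### 2.1. Economic and Modeling Assumptions

Customers arrive over $[0,t]$ according to a Poisson process with rate $a$, and each wants one item. Their valuations are independent, with a finite mean and a common density that is positive and continuous on its support $(0,\bar v)$, where $\bar v\le\infty$. The demand function is $\lambda(p)=a\Pr\{v\ge p\}$. Define the *markup* (the inverse hazard rate) and the *marginal revenue* by

$$m(p)=\frac{\lambda(p)}{|\lambda'(p)|},\qquad \varphi(p)=p-m(p).$$

We assume throughout that demand is *regular*, meaning that $\varphi$ is strictly increasing. Equivalently, the revenue rate $r(\lambda)$ is strictly concave.

Myopic customers facing price $p$ collect surplus at the rate

$$S(p)=aE(v-p)^+=\int_p^\infty\lambda(w)\,dw=aE[m(v)1\{v>p\}].\tag{1}$$

Hence $E[\varphi(v)\mid v>p]=p$, and $\varphi$ takes every value in $[0,\bar v)$. Let $\psi$ be its inverse. The best price against an opportunity cost $z\in[0,\bar v)$ is $\psi(z)$, and it yields the profit rate

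$$H(z)=\max_p\lambda(p)(p-z)=aE(\varphi(v)-z)^+.$$

We put

$$\pi(p)=H(\varphi(p))=\lambda(p)m(p),\qquad p^*=\psi(0),\qquad\lambda^*=\lambda(p^*).$$

An unavailable item has price $\infty$, with $\varphi(\infty)=\infty$ and $H(\infty)=\pi(\infty)=S(\infty)=0$. Unsold items are worthless.

### 2.2. Formulation

With $k$ items and time $\tau$ remaining, the optimal revenue from myopic customers solves

$$\frac{\partial J^*(k,\tau)}{\partial\tau}=H(z_k(\tau)),\qquad z_k(\tau)=J^*(k,\tau)-J^*(k-1,\tau),\tag{2}$$

with $J^*(0,\tau)=J^*(k,0)=0$. We set $z_0=\infty$. The MO policy posts $p^*(k,\tau)=\psi(z_k(\tau))\ge p^*$ when $k\ge1$.

We use two results of Gallego and van Ryzin (1994, Theorems 1 and 2). First, $z_k(\tau)$ decreases in $k$ and strictly increases in $\tau$. Second, $J^*$ is at most the deterministic revenue

$$J^D(x,t)=t\,r(\min\{x/t,\lambda^*\}).$$

Let $p^D$ be the price at which the demand rate is $\min\{n/t,\lambda^*\}$, and let $z^D=\varphi(p^D)$. Then

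$$J^D(n,t)=nz^D+tH(z^D).\tag{3}$$

Now let the firm commit to the MO policy, and let customers wait. Each customer has an arrival time $s$, a valuation $v$, and a *trait* $\theta$ in a standard Borel space. Traits are drawn independently across customers. They describe patience, access to information and private randomization.

On arrival a customer sees the posted price $p_s$ and chooses a *plan* from a set that does not depend on $v$. A plan says when to buy or leave as a function of whatever she observes, which may include the whole sales history.

A measurable *outcome rule* maps the finite list of arrival times, traits and plans to an outcome for each customer. The outcome consists of a purchase indicator $B$, a purchase time $\sigma\in[s,t]$, a price paid $P$, and a waiting loss $C(\cdot)$ with values in $[0,\infty]$. Her payoff is

$$(v-P)B-C(v).$$

Valuations thus affect the market only through the choice of plans.

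We call the law of the traits, the set of plans and the outcome rule an *environment*. We impose three conditions on it.

**(A1)** Sales are made one at a time, each at the price posted for the stock then on hand. Simultaneous requests are put in some order, and the price is updated after each sale. Nothing before time $s$ depends on customers who arrive at or after $s$.

**(A2)** An arriving customer can leave, or buy at the price she sees if it is finite, with no waiting loss.

**(A3)** Given $s$, the trait is independent of $v$. For every outcome, $C(v)$ is nondecreasing in $v$.

These conditions allow private deadlines, monitoring costs and any mixture of myopic and patient customers. Decay of the value to $\delta v$ is the loss $(1-\delta)vB$. Discounting of surplus by a factor $\delta$ is the loss $(1-\delta)(v-P)^+B$. The loss may also rise steeply with $v$, as when business travelers are less willing to wait than vacationers. Only (A3) ties patience to valuation, and we remove it in §5.3.

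A *strategy* is a measurable map from $(s,\theta,p_s,v)$ to plans. As usual in Poisson games (Myerson 1998), a customer regards the others as the original Poisson population. Call $(s,\theta,p)$ a *cohort* if $\Pr\{p_s=p\}>0$. A strategy is an *equilibrium* if, for almost every cohort and every $v$, its plan maximizes the customer's expected payoff given $p_s=p$ when the others follow the strategy.

Our guarantees hold for every equilibrium of every environment. The next proposition, proved in the appendix, gives existence when the set of plans is finite. It covers customers who can make any fixed number of return visits, at dates given by their traits, and who observe the stock at each visit.

**PROPOSITION 1.** *If the set of plans is finite and $C(v)\le K(1+v)$ for a constant $K$, then an equilibrium exists, possibly with private randomization.*

**2.2.1. Two Preliminary Results.** The first lemma involves no assumption about why customers buy.

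**LEMMA 1.** *Under the MO policy, on every path of sales,*

$$\sum_iB_iP_i-J^*(n,t)=\sum_iB_im(P_i)-\int_0^t\pi(p_s)\,ds.$$

PROOF. Let $X_s$ be the stock. The process $J^*(X_s,t-s)$ runs from $J^*(n,t)$ to zero. By (2), it decreases at rate $\pi(p_s)$ between sales and drops by $\varphi(P_i)=P_i-m(P_i)$ at a sale. Add these decrements. □

Fix an equilibrium and a cohort $(s,\theta,p)$. Let $E_v$ denote expectation for a member with valuation $v$, and let $\bar E$ also average over $v$. Write $q(v)=E_vB$ for her purchase probability and $U(v)$ for her expected payoff.

For a Poisson process $N$ with intensity $\nu$, the Mecke formula (Last and Penrose 2017, Theorem 4.1) states that

$$E\sum_{y\in N}g(y,N)=\int Eg(y,N\cup\{y\})\,\nu(dy).$$

By (A1), adding a customer at time $s$ does not change $p_s$. An expected sum over customers is therefore an integral over cohorts against

$$d\mu=a\,ds\,\Pr\{d\theta\mid s\}\Pr\{p_s\in dp\}.$$

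In particular, Lemma 1 gives

$$R-J^*(n,t)=\int\Big(\bar E[Bm(P)]-\frac{\pi(p)}a\Big)\,d\mu.\tag{4}$$

The customers' gain from waiting is

$$G=\int\bar E\big[U(v)-(v-p)^+\big]\,d\mu.$$

Note that $G$ is measured at equilibrium prices. It does not compare consumer surplus in two different markets.

**LEMMA 2.** *In almost every cohort, $U(v)\ge(v-p)^+$ for all $v$, and*

$$\bar E\,U(v)\le\bar E[m(v)q(v)].\tag{5}$$

*Equality holds in (5) if waiting losses do not depend on the valuation.*

PROOF. The first claim follows from (A2). Also $U(v)\le v$.

A customer with valuation $w<v$ can adopt the plan of valuation $v$. By (A3) her waiting loss is no larger, so

$$U(w)\ge U(v)-(v-w)q(v).$$

Since $q\le1$, the function $v-U(v)$ is nondecreasing. It vanishes at $0+$, and its derivative is at least $1-q(v)$ wherever it exists. A nondecreasing function grows by at least the integral of its derivative. Hence

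$$U(v)\le\int_0^vq(w)\,dw.$$

By Fubini's theorem the mean of the right side is $\int q(w)\Pr\{v>w\}\,dw=\bar E[m(v)q(v)]$.

If losses do not depend on the valuation, the imitation inequality also holds for $w>v$. Then $U$ is convex with subgradient $q$, and $U(v)=\int_0^vq$. □

All prices are at least $p^*$ and $U\ge0$, so customers with $v<p^*$ never buy.

### 2.3. An Exact Result for $\lambda(p)=ae^{-\alpha p}$

For exponential demand, Gallego and van Ryzin obtain

$$J^*(n,t)=\frac1\alpha\log\sum_{i=0}^n\frac{(\lambda^*t)^i}{i!}.\tag{6}$$

Here $m\equiv1/\alpha$ and $\pi=S$. The integrand of (4) is therefore $\bar E[m(v)q(v)]-\bar E(v-p)^+$, and Lemma 2 gives the following.

**PROPOSITION 2.** *With exponential demand, $R\ge J^*(n,t)+G$ in every equilibrium. Equality holds if waiting losses do not depend on the valuation.*

In the equality case, both the firm's margin and the customers' expected rent are $1/\alpha$ per item sold. A cohort can raise its rent only by buying more often, and this raises the firm's margin by the same amount.

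## 3. Revenue Guarantees

### 3.1. Myopic Buying as the Worst Case

In general the margin depends on the price, so the firm is exposed to the gambles its customers take. Two shape conditions make this exposure favorable.

**THEOREM 1.** *Suppose $m$ is nonincreasing and convex on $[p^*,\bar v)$. Then for all $n$ and $t$, in every equilibrium of every environment satisfying (A1)–(A3), the MO policy earns*

$$R\ \ge\ J^*(n,t)+G\ \ge\ J^*(n,t).$$

PROOF. Fix a cohort $(s,\theta,p)$ and a valuation $v\ge p^*$. Waiting losses are nonnegative, so Lemma 2 gives

$$E_v[BP+(1-B)v]=v-E_v[(v-P)B]\le v-U(v)\le\min\{v,p\}.$$

Apply Jensen's inequality and then the monotonicity of $m$:

$$E_v[Bm(P)+(1-B)m(v)]\ \ge\ m\big(E_v[BP+(1-B)v]\big)\ \ge\ m(\min\{v,p\}).$$

Rearranging,

$$E_v[Bm(P)]\ \ge\ m(v)q(v)+(m(p)-m(v))1\{v>p\}.\tag{7}$$

For $v<p^*$ both sides of (7) are zero. Average (7) over $v$, using (5) for the first term and (1) for the second:

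$$\bar E[Bm(P)]\ \ge\ \bar E\,U(v)+\frac{\pi(p)}a-\bar E(v-p)^+.\tag{8}$$

Substituting (8) into (4) completes the proof. □

A nonincreasing $m$ means that demand is log-concave. A convex $m$ means that the pass-through rate $\psi'$ does not fall as cost rises. The following families satisfy both conditions.

| Demand or valuations | Markup $m(p)$ |
|---|---|
| Exponential | $1/\alpha$ |
| Linear or power, $\lambda\propto(\bar v-p)^k$, $k>0$ | $(\bar v-p)/k$ |
| Logit | $(1+e^{u-\alpha p})/\alpha$ |
| Probit with mean $u$ and unit variance | $\int_0^\infty e^{-(p-u)y-y^2/2}\,dy$ |
| Weibull with shape $k\ge1$ | $p^{1-k}/k$ |
| Gamma with shape $k\ge1$ | $\int_0^\infty(1+y/p)^{k-1}e^{-y}\,dy$ |

In the two integral formulas, the integrand is nonincreasing and log-convex in $p$.

Myopic customers form one admissible environment, and in it no policy earns more than $J^*(n,t)$. This solves the firm's problem when patience is unknown.

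**COROLLARY 1.** *Under the hypothesis of Theorem 1, the MO policy maximizes, among all non-anticipating pricing policies, the infimum of expected revenue over environments and their equilibria. The max-min revenue is $J^*(n,t)$.*

REMARK. The inequality $R\ge J^*$ is often strict. Suppose a positive fraction of customers can look once more at a later date, without loss, and buy if the price is below their valuation. With positive probability nobody else arrives, and the price then falls strictly. Customers with valuations just below their arrival price thus have positive payoffs, so $G>0$.

### 3.2. Comparison with the Best Mechanism

We next bound what the firm could gain by learning its customers' patience and redesigning the sale. When $\varphi$ is locally Lipschitz, define

$$\kappa=\operatorname*{ess\,sup}_{p^*\le p<\bar v}\,m(p)\varphi'(p).$$

Under the hypothesis of Theorem 1 both factors are nonincreasing, so $\kappa=p^*(1+|m'(p^*+)|)$. This equals $p^*$ for exponential demand and $2p^*$ for linear demand.

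The following is an explicit form of the known logarithmic gap in the myopic problem. A short proof is in the appendix.

**PROPOSITION 3.** *If $\varphi$ is locally Lipschitz on $[p^*,\bar v)$ and $\kappa<\infty$, then $J^D(n,t)-J^*(n,t)\le\kappa(1+\tfrac12\log n)$ for all $n\ge1$ and $t>0$.*

**COROLLARY 2.** *Assume the hypothesis of Theorem 1. Suppose waiting losses have the form $C(v)=(1-\delta)vB+c$, where $\delta\in[0,1]$ and $c\ge0$ depend on the trait and the outcome. Then in every equilibrium the MO policy earns within $\kappa(1+\frac12\log n)$ of the equilibrium revenue of any mechanism with voluntary participation.*

PROOF. Assume $\kappa<\infty$. By Theorem 1 and Proposition 3, it suffices to show that no mechanism earns more than $J^D$ (cf. Chen et al. 2019).

Fix a mechanism, an arrival time and a trait. The equilibrium payoff is nonnegative and convex in $v$, with subgradient $E_v[\delta B]$. Its mean is therefore at least $E[m(v)\delta B]$. The customer's expected payment is at most

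$$E[\varphi(v)\delta B]\le z^DE[B]+E(\varphi(v)-z^D)^+.$$

Sum over customers and use (3). □

As an example, take exponential demand with $n=400\le\lambda^*t$. The bound is less than $4p^*$, which is at most 1% of $J^D$.

The logarithm cannot be removed from the comparison with $J^D$. If $n/(\lambda^*t)$ is fixed below one, then (6) and Stirling's formula give $J^D-J^*=\frac\kappa2\log n+O(1)$, and myopic customers hold every policy to $J^*$.

### 3.3. The Role of the Shape Conditions

Theorem 1 is not a general consequence of optimality. It can fail with one item and one return date, as the appendix shows.

**PROPOSITION 4.** *In each of the following cases there are a horizon and an environment, with $n=1$, in which equilibria exist and all of them have $R<J^*(1,t)$:*

*(i) for every regular demand function whose markup fails to be nonincreasing on $[p^*,\bar v)$;*

*(ii) for some demand function whose markup is smooth and nonincreasing.*

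Thus, among regular demand functions with convex markup, the guarantee holds universally if and only if demand is log-concave above $p^*$.

## 4. General Regular Demand

When the shape conditions fail, waiting can hurt the firm. For smooth demand, however, the damage is at most logarithmic.

Suppose $\varphi$ is twice continuously differentiable with $\varphi'>0$ on $[p^*,\bar v)$, and let

$$L=\max\Big\{1,\sup_{p^*\le p<\bar v}\varphi'(p)\Big\},\qquad V=\psi'(0)+\int_0^{\bar v}|\psi''(c)|\,dc.$$

We call demand *smooth* if, in addition, $L$, $V$ and $\kappa$ are finite. For example, it is enough that $\bar v<\infty$ and that, on $[p^*,\bar v]$, the density be positive and twice continuously differentiable with $\varphi'>0$. Put

$$\Gamma=\kappa\big(2+\tfrac12\log(1+\lambda^*t)\big).$$

**THEOREM 2.** *If demand is regular and smooth, then in every equilibrium of every environment satisfying (A1)–(A3), the MO policy earns*

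$$R\ \ge\ J^D(n,t)-LV\,\Gamma.$$

The proof first shows that the allocation is nearly efficient and then converts efficiency into revenue. For the first step we need a version of Lemma 1 with opportunity costs truncated at a level $c\in[0,\bar v)$. Writing $\vee$ for the maximum, define

$$A(c)=\sum_iB_i(\varphi(P_i)-c)^++\int_0^tH(\varphi(p_s)\vee c)\,ds,$$

$$A^D(c)=n(z^D-c)^++tH(z^D\vee c).$$

**LEMMA 3.** *On every path of sales, $|A(c)-A^D(c)|\le\Gamma$.*

PROOF. Since $z_j$ decreases in $j$, we may write

$$Y(k,\tau)=\sum_{j=1}^k(z_j(\tau)-c)^+=\max_{0\le j\le k}\{J^*(j,\tau)-cj\}.$$

Similarly, $A^D(c)=\max_{0\le x\le n}\{J^D(x,t)-cx\}$, and this maximum is attained at $x_c=\min\{n,t\lambda(\psi(c))\}\le\lambda^*t$. We claim that

$$0\le A^D(c)-Y(n,t)\le\Gamma.\tag{9}$$

The first inequality follows from $J^*\le J^D$.

For the second, take $j=\lfloor x_c\rfloor$. Rounding matters only if $x_c<n$. In that case the maximum is $tH(c)=x_c\,m(\psi(c))$. The function $J^D(x,t)-cx$ is concave and vanishes at zero, so rounding down loses at most $m(\psi(c))$. This is at most $\kappa$, because for $p\ge p^*$

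$$\lambda(p)m(p)=\int_p^{\bar v}\lambda\varphi'=\int_p^{\bar v}m\varphi'|\lambda'|\le\kappa\lambda(p).$$

Proposition 3 bounds the further loss from replacing $J^D(j,t)$ by $J^*(j,t)$. This proves (9). Letting $n\to\infty$ also gives

$$tH(c)-Y(\infty,t)\le\Gamma.\tag{10}$$

For $c=0$, Lemma 1 says that $A(0)=J^*(n,t)=Y(n,t)$, and (9) finishes the proof.

For $c>0$, let $K(\tau)$ be the number of indices $j\ge1$ with $z_j(\tau)>c$. It is bounded on $[0,t]$. By (2), for almost every $\tau$,

$$\partial_\tau Y(k,\tau)=H\big(z_{\min\{k,K(\tau)\}}(\tau)\big).$$

The difference $H(z_k(\tau)\vee c)-\partial_\tau Y(k,\tau)$ is therefore zero if $k\le K(\tau)$. If $k>K(\tau)$, it equals

$$H(c)-H(z_{K(\tau)}(\tau))=H(c)-\partial_\tau Y(\infty,\tau)\ \ge0.$$

Now follow $Y(X_s,t-s)$ from time $0$ to time $t$, as in Lemma 1. It drops by $(\varphi(P_i)-c)^+$ at each sale. We obtain

$$0\le A(c)-Y(n,t)\le tH(c)-Y(\infty,t).$$

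Combining this with (9) and (10) proves the lemma. □

PROOF OF THEOREM 2. For $0\le z\le y<\bar v$, Taylor's formula gives

$$\psi(y)-\psi(z)=\psi'(0)(y-z)+\int_0^{\bar v}\psi''(c)\,\big(y-(z\vee c)\big)^+\,dc.$$

Taking $z=0$ and $y=\varphi(P_i)$ represents $P_i-p^*$. Taking $y=\varphi(v)$ and averaging over $v>\psi(z)$ gives

$$S(\psi(z))=\psi'(0)H(z)+\int_0^{\bar v}\psi''(c)H(z\vee c)\,dc.$$

Consequently,

$$\sum_iB_i(P_i-p^*)+\int_0^tS(p_s)\,ds=\psi'(0)A(0)+\int_0^{\bar v}\psi''(c)A(c)\,dc.$$

With $A^D$ in place of $A$, the right side equals $W=n(p^D-p^*)+tS(p^D)$. By Lemma 3, on every path,

$$\sum_iB_i(P_i-p^*)+\int_0^tS(p_s)\,ds\ \ge\ W-V\Gamma.\tag{11}$$

Let $I$ be the unsold stock and let $C_i$ be the realized waiting loss of customer $i$. Let $e_i=|B_i-1\{v_i>p^D\}|$ indicate that she is misallocated. Then

$$E\Big[(p^D-p^*)I+\sum_i|v_i-p^D|e_i+\sum_iC_i\Big]=W-E\sum_i\big[(v_i-p^*)B_i-C_i\big].$$

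The last sum is $\sum_iB_i(P_i-p^*)$ plus the customers' payoffs. Since $U(v)\ge(v-p)^+$, their expected total payoff is at least $E\int_0^tS(p_s)\,ds$. Thus (11) yields

$$E\Big[(p^D-p^*)I+\sum_i|v_i-p^D|e_i+\sum_iC_i\Big]\le V\Gamma.\tag{12}$$

Finally, revenue equals the value delivered, less waiting losses and payoffs. By (5), $R\ge E\sum_i[\varphi(v_i)B_i-C_i]$. Using (3),

$$J^D(n,t)-R\ \le\ E\Big[z^DI+\sum_i|\varphi(v_i)-z^D|e_i+\sum_iC_i\Big].$$

We have $z^D=\varphi(p^D)-\varphi(p^*)$, and $e_i=1$ only if $v_i\ge p^*$. Each term is therefore at most $L$ times the corresponding term in (12). □

## 5. Extensions to the Basic Problem

### 5.1. Networks, Time-Varying Demand and Declining Values

Let the stock be an integer vector $x$ of resources. There are finitely many products, and product $j$ uses a nonnegative integer vector $A_j$ of resources, as in Gallego and van Ryzin (1997). Each customer wants one particular product.

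Customers who arrive for product $j$ at time $s$ have base valuations described by a regular demand function $\lambda_j(\cdot,s)$. We take it to be continuous in $s$, with bounded arrival rate and mean valuation. Its markup $m_j(p,s)$ is set to zero above the support.

The product may also lose its appeal. At time $\sigma$ it is worth $g_j(\sigma)v$ to a customer with base valuation $v$, whenever she arrived. The function $g_j$ is positive and nonincreasing. This describes a fashion good. With $g_j(s)=e^{-\beta s}$ and money in present values, it also describes a common discount rate.

Write posted prices as $g_j(s)p_{j,s}$, so that a customer's payoff is $g_j(\sigma)(v-P)B-C(v)$. Conditions (A1)–(A3) are imposed for each product. With $s$ denoting elapsed time, the myopic value satisfies $J(x,t)=0$ and

$$-\partial_sJ(x,s)=\sum_{j:A_j\le x}g_j(s)H_j(z_j,s),\qquad z_j=\frac{J(x,s)-J(x-A_j,s)}{g_j(s)}\ge0.$$

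The MO policy sets $p_{j,s}=\psi_j(z_j,s)$. It closes product $j$ if the product is infeasible or $z_j$ reaches the top of the support. Let $J^*$ be the initial value, and let $G$ again be the customers' gain over acting on arrival.

**THEOREM 3.** *Suppose each $m_j(p,s)$ is nonincreasing and convex in $p>0$, and nondecreasing in $s$. Then $R\ge J^*+G$ in every equilibrium, for every network and stock.*

PROOF. The argument of Lemma 1 shows that realized revenue minus $J^*$ equals

$$\sum_iB_i\,g_{j_i}(\sigma_i)\,m_{j_i}(P_i,\sigma_i)-\sum_j\int_0^tg_j(s)\pi_j(p_{j,s},s)\,ds.$$

Replacing $m_{j_i}(P_i,\sigma_i)$ by $m_{j_i}(P_i,s_i)$ can only reduce this expression.

Fix a cohort for product $j$. Divide its payoffs by $g_j(s)$ and put $\tilde B=Bg_j(\sigma)/g_j(s)$. The derivations of (5) and (8) use only $0\le B\le1$, so they apply to $\tilde B$. The Jensen step is now valid for every $v>0$. Thus (8) holds with $\tilde B$ and $m_j(\cdot,s)$. Multiply it by $g_j(s)$ and integrate over cohorts. □

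The condition on $s$ says that later arrivals are no more price sensitive than earlier ones, which is the usual pattern in air travel.

Some such condition is needed. Take unlimited stock, $g\equiv1$ and $\lambda(p,s)=ae^{-\alpha(s)p}$ with $\alpha$ strictly increasing. The MO price is $1/\alpha(s)$. If waiting is free, every buyer pays $1/\alpha(t)$, which is not the best price for any earlier cohort. The loss is then proportional to the volume of demand. In this example prices fall in order to discriminate between cohorts, and waiting defeats the discrimination.

### 5.2. Substitution

Customers may choose what to buy as well as when. Keep the network, with stationary arrivals and no decline in value.

Let a customer value product $j$ at $v+\xi_j$, where $v$ is exponential with mean $1/\alpha$. The taste vector $\xi\le0$ is part of her trait and has an arbitrary fixed distribution. She sees all posted prices and buys at most one product. Condition (A2) now lets her buy any available product on arrival.

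**THEOREM 4.** *In this model the myopic-optimal policy that charges opportunity cost plus $1/\alpha$ for every available product earns $R\ge J^*+G$ in every equilibrium.*

PROOF. Fix opportunity costs $z_j\ge0$. A myopic customer with tastes $\xi$ considers the product that maximizes $\xi_j-p_j$ and buys it with probability $e^{\alpha(\xi_j-p_j)}$. Her expected margin is at most $\alpha^{-1}\max_je^{\alpha(\xi_j-z_j)-1}$. The prices $p_j=z_j+1/\alpha$ attain this bound for every $\xi$, so they are optimal. At these prices her expected surplus equals her expected margin.

As in Lemma 1, $R-J^*$ is therefore $1/\alpha$ times the expected number of sales, less the expected surplus from acting on arrival. The proof of (5) applies unchanged for each fixed trait. It shows that the first term is at least the customers' expected total payoff. □

### 5.3. Arbitrary Dependence Between Patience and Valuation

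Return to one product and drop (A3), so that the customers with the highest valuations may be the most patient. Inequality (5) is then unavailable, and we do not claim the exact guarantee. The policy still suffers no first-order loss, as the appendix shows.

**THEOREM 5.** *Let demand be regular and smooth, and assume only (A1) and (A2). As $t\to\infty$ with $n/t$ fixed,*

$$R\ge J^D(n,t)-O\big(t^{2/3}(\log t)^{1/3}\big),$$

*uniformly over environments and equilibria.*

## 6. Conclusions

For the common log-concave demand families, and as long as higher valuations do not make waiting easier, the assumption of myopic customers is conservative. The myopic model gives a lower bound on what its own policy earns, and no other pricing policy guarantees more. The cause is not price stability, since the result holds even for a single item. The cause is that MO prices track opportunity costs, so a customer's good timing also serves the firm.

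The analysis assumes commitment, a known demand function, and risk-neutral customers with correct beliefs. We have proved existence of equilibrium only for finite sets of plans. Open questions include the size of $G$ in large markets, the right rate in Theorem 5, and guarantees under multinomial logit substitution.

## Appendix

PROOF OF PROPOSITION 1. We follow the approach of Milgrom and Weber (1985). At each time at most $n+1$ prices are possible; list them in increasing order. An *action* $b$ assigns a plan to each position in this list, so there are finitely many actions.

Let $\nu$ be the finite intensity measure of $y=(s,\theta,v)$. Mixed strategies $\beta(b\mid y)$ form a convex subset of a finite product of copies of $L^\infty(\nu)$. This set is compact and metrizable in the weak* topology.

Let $u(y,b;\beta)$ be the expected payoff of action $b$ when the others use $\beta$. Given that there are $k$ other customers, it is the integral of a bounded measurable function against the $k$-fold tensor product of $\beta$.

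Suppose $\beta_l\to\beta$ weak*. The tensor products are uniformly bounded and converge against product functions, whose span is dense in $L^1(\nu^k)$. They therefore converge weak*. Payoffs are bounded by a constant times $1+v$, uniformly in $k$. By dominated convergence, $u(\cdot,b;\beta_l)\to u(\cdot,b;\beta)$ pointwise and in $L^1(\nu)$.

It follows that $\int\sum_b\beta'(b\mid y)u(y,b;\beta)\,d\nu$ is jointly continuous in $(\beta',\beta)$ and linear in $\beta'$. The best-response correspondence thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg 1952).

The fixed point uses only optimal actions for almost every $y$. Redefine it optimally on the exceptional null set, which does not change $u$. An optimal action is optimal at every arrival price of positive probability. Finally, append a uniform random number to the trait to carry out the mixing. □

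PROOF OF PROPOSITION 3. Let $\zeta(y)=r'(y)$ for $y<\lambda^*$, and $\zeta(y)=0$ otherwise. Then

$$J^D(k,\tau)=\int_0^k\zeta(y/\tau)\,dy,\qquad\partial_\tau J^D(k,\tau)=H(\zeta(k/\tau)).$$

Since $-y\zeta'(y)\le\kappa$ almost everywhere, we have $\zeta(y/\tau)\le\zeta(k/\tau)+\kappa\log(k/y)$ for $0<y\le k$. Put $\ell_0=0$ and

$$\ell_k=\sum_{j=1}^k\int_{j-1}^j\log(j/y)\,dy=\log\frac{k!\,e^k}{k^k}\le1+\tfrac12\log k.$$

The functions $F_k(\tau)=J^D(k,\tau)-\kappa\ell_k$ then satisfy $F_k-F_{k-1}\le\zeta(k/\tau)$.

We show by induction that $F_k\le J^*(k,\cdot)$. This is clear for $k=0$. Suppose it holds for $k-1$. At any $\tau$ where $F_k(\tau)>J^*(k,\tau)$,

$$z_k(\tau)\le F_k(\tau)-F_{k-1}(\tau)\le\zeta(k/\tau).$$

Since $H$ is nonincreasing, $\partial_\tau J^*(k,\tau)\ge F_k'(\tau)$ at such a point. As $F_k(0+)\le0$, the difference $F_k-J^*(k,\cdot)$ can never become positive. □

PROOF OF PROPOSITION 4. Fix $p^*<p_1<p_0<\bar v$. The function $z_1$ solves $z_1'=H(z_1)$ and increases from $0$ toward $\bar v$. We can therefore choose $t$ with $p^*(1,t)=p_0$. If no sale occurs, the price reaches $p_1$ at some time $s_1$.

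Since $(\log H(z_1))'=-\lambda(\psi(z_1))$, myopic customers leave the item unsold until $s_1$ with probability

$$\rho=\pi(p_0)/\pi(p_1)\in(0,1).$$

Give every customer the two plans in (A2). Give those who arrive in $[0,h]$ a third plan: incur the cost $\rho(p_0-p_1)-\varepsilon$, return at $s_1$, and buy if the item is still there. Here $0<\varepsilon<\rho(p_0-p_1)$, and returning customers are served in order of arrival. An equilibrium exists by Proposition 1.

Let $h\to0$. A customer in the window is alone there with probability tending to one. Uniformly over equilibria, her payoff from returning then tends to $\rho(v-p_0)+\varepsilon$. In the limit she returns if $v$ lies between

$$v_L=p_0-\varepsilon/\rho\qquad\text{and}\qquad v_H=p_0+\varepsilon/(1-\rho),$$

and she buys at once if $v>v_H$. Cohorts that arrive after $h$ are myopic and contribute zero to (4). Hence $(R-J^*)/h$ tends to

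$$D=\rho\,m(p_1)[\lambda(v_L)-\lambda(v_H)]-m(p_0)[\lambda(p_0)-\lambda(v_H)].$$

It remains to make $D$ negative.

(i) Choose $p_1<p_0$ with $m(p_1)<m(p_0)$. As $\varepsilon\to0$,

$$D=\frac{\varepsilon\,|\lambda'(p_0)|}{1-\rho}\big(m(p_1)-m(p_0)\big)+o(\varepsilon),$$

which is negative for small $\varepsilon$.

(ii) For small $\eta>0$, let $m$ be smooth and nonincreasing, equal to $1$ on $[0,3]$ and to $\eta$ on $[3+\eta,\infty)$. Let $\lambda(p)=a\exp(-\int_0^pdw/m(w))$. Take $p_0=3$ and $p_1=2$, so that $\rho=e^{-1}$, and take $\varepsilon=\rho/2$. Then $v_L=5/2$, and $v_H>3$ does not depend on $\eta$. As $\eta\to0$ we have $\lambda(v_H)\to0$, so $D\to a(e^{-7/2}-e^{-3})<0$. □

PROOF OF THEOREM 5. Inequalities (11) and (12) do not use (A3), and $\Gamma=O(\log t)$. The price $p^D$ is fixed.

Suppose first that $p^D=p^*$. Every price is at least $p^*$, so $R\ge J^D-p^*E\sum_ie_i$. Separate the customers whose valuations are within $t^{-1/3}$ of $p^*$, and apply (12) to the rest. This gives $E\sum_ie_i=O(t^{2/3}+t^{1/3}\log t)$.

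Now suppose that $p^D>p^*$, and put $d_s=(p^D-p_s)^+$. By (12), $EI=O(\log t)$. Since $J^D=np^D$ and $S(p_s)-S(p^D)\le ad_s$, inequality (11) gives

$$R\ \ge\ J^D-aE\int_0^td_s\,ds-O(\log t).$$

Consider a customer who arrives when $d_s>0$, with valuation in the middle third of $(p_s,p^D)$. Her expected payoff is at least $d_s/3$, so she buys with probability at least $d_s/(3p^D)$. She therefore contributes at least $d_s^2/(9p^D)$ to the left side of (12).

The density is bounded away from zero on $[p^*,p^D]$, so such customers arrive at a rate of at least a constant times $d_s$. Thus $E\int_0^td_s^3\,ds=O(\log t)$. Hölder's inequality gives $E\int_0^td_s\,ds=O(t^{2/3}(\log t)^{1/3})$. □
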